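\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Why Linear Critics Make Realisability Sufficient\\ for Online Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of deep reinforcement learning combines bootstrapping, function approximation and off-policy updates. Guarantees for this \emph{deadly triad} ask for far more than the ability to represent the solution, such as a contractive fitted update, Bellman completeness, low Bellman rank or a simulator that can be reset. We show that an agent which collects its own data can do without all of these. We suppose that an optimal policy lies in an arbitrary finite class $\Pi$ and that the optimal state-value function is linear in $n$ known features. We introduce \emph{reproducing temporal difference learning} and prove two guarantees for it. In every MDP with horizon $H$ and coverability $C$, its regret over $T$ episodes is $\tilde O(H\sqrt{CnT(n+\log|\Pi|)})$, and a dimension-free bound holds for kernel critics. For these critics, this answers the open question of whether coverability and realisability suffice for online learning. In every MDP with $A$ actions, with no condition on coverage or dynamics, it finds an $\epsilon$-optimal policy in $(nH/\epsilon)^{O(A)}\log|\Pi|$ episodes, up to logarithmic factors. A bound of this form previously required a simulator, and we show that $n^{\Omega(A)}$ episodes are necessary.
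\end{abstract}

\section{Introduction}

Temporal difference (TD) methods can diverge when they are used off-policy with function approximation \citep{baird,sutton}. Deep $Q$-networks mitigate this with target networks \citep{mnih}, and \citet{fellows} explain why: a target that is held fixed for long enough inherits the stability of fitted policy evaluation. Their guarantee is conditional on the fitted update being a contraction. One would like to assume only \emph{realisability}, meaning that the approximator can represent the solution, as in supervised learning. With a fixed dataset this is impossible for every algorithm, even when the data cover all policies \citep{foster,jia}.

Agents such as deep $Q$-networks choose their own data, and for them the question has been open. \citet{xie23} prove that online learning is sample efficient whenever some distribution covers all policies, a property called \emph{coverability}. Their proof needs Bellman completeness, and they ask whether realisability is enough. \citet{weisz21} prove that a linear optimal state-value function is enough when there are few actions, but their agent needs a simulator that can be reset to visited states. Resets also remove the need for completeness under coverability \citep{mhammedi}. In both cases they are used to measure the Bellman error of a single state, which an online agent cannot do because it may never see that state again.

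We prove that neither completeness nor resets are needed when the critic is linear. The agent is given a class of actors containing an optimal policy and a class of critics containing the optimal state-value function. The actors are arbitrary, and nothing is assumed about $Q^\star$ or the values of other policies. Under coverability we obtain $\sqrt T$ regret (Theorem~\ref{thm:cover}). The same theorem gives polynomial sample complexity for kernel critics and for some neural critics. Without any coverage we obtain polynomial sample complexity for every fixed number of actions (Theorem~\ref{thm:few}), and the exponent of the dimension is optimal up to a constant factor (Theorem~\ref{thm:lower}). To our knowledge, neither guarantee was previously known without resets.

Both results come from one algorithm. In each episode it freezes a \emph{target} drawn from an ensemble of actor--critic pairs. It then updates every pair off-policy, using that pair's own TD errors with signed weights. The weights are chosen so that the ensemble's average update reproduces the Bellman error of the target. They can be computed without knowing any Bellman error, because it is enough to know a low-dimensional space in which these errors lie. Our guarantees are statistical: the algorithm stores a weight for every pair and is not computationally efficient for large classes.

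\section{Preliminaries}
\label{sec:prelim}
\emph{Supporting derivations are in Appendix~\ref{app:derivations} and all proofs are in Appendix~\ref{app:proofs}.}

We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$ and $\log$ for the natural logarithm. Given a distribution $p$ on a finite set $\F$ and a function $u:\F\to\R$, we write $\E_p[u]=\sum_f p(f)u(f)$ and $\|u\|_{L_2(p)}=\sqrt{\E_p[u^2]}$.

\subsection{Reinforcement Learning}
We consider an episodic Markov decision process (MDP) with horizon $H$ and countable state and action spaces. The step index is part of the state. At step $h$ the agent takes action $a_h$ in state $s_h$ and observes $(r_h,s_{h+1})\sim P(s_h,a_h)$, where $P$ is unknown. We denote the transition by $\varsigma_h=(s_h,a_h,r_h,s_{h+1})$. Rewards are nonnegative and the return $R=\sum_{h=1}^H r_h$ is at most $1$. The optimal value functions are $V^\star$ and $Q^\star$, and a policy is optimal if it attains $V^\star$ in every state.

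The agent plays $T$ episodes and cannot reset to an earlier state. Unless stated otherwise, the initial state $s_1^t$ of episode $t$ may depend arbitrarily on earlier episodes. With $R_t$ the return of episode $t$, the regret is
\[
\Reg(T)=\E\sum_{t=1}^T\left(V^\star(s_1^t)-R_t\right).
\]
If initial states are i.i.d., the policy of a uniformly chosen episode has expected suboptimality $\Reg(T)/T$. Our sample complexities refer to this policy.

\subsection{Actors and Critics}
A \emph{hypothesis} $f=(\pi_f,V_f)$ consists of a deterministic policy, the actor, and a function from states to $[0,1]$, the critic, with $V_f(s_{H+1})=0$. The agent is given a finite class $\F$ of hypotheses, and we fix $L\ge\max\{1,\log|\F|\}$. The TD error of $f$ and its expectation are
\[
\delta(f,\varsigma)=r+V_f(s')-V_f(s),\qquad
\bar\delta_{s,a}(f)=\E_{(r,s')\sim P(s,a)}[\delta(f,\varsigma)].
\]
Both are at most $2$ in absolute value. We regard $\bar\delta_{s,a}$ as a function on $\F$. The hypotheses that recommend $a$ in $s$ form the set $\F_{s,a}=\{f:\pi_f(s)=a\}$, whose indicator function is $\one_{s,a}$.

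\begin{assumption}[Realisability]\label{ass:real}
For a known $\zeta\in[0,1]$, some $f^\star\in\F$ satisfies $|\bar\delta_{s,\pi_{f^\star}(s)}(f^\star)|\le\zeta$ in every state $s$, and $V_{f^\star}(s_1)\ge V^\star(s_1)-\zeta$ in every initial state.
\end{assumption}

This holds with $\zeta=0$ if $\F$ contains an optimal policy paired with $V^\star$. In particular, a class of action-value functions containing $Q^\star$ qualifies once each $Q$ is replaced by its greedy policy and $\max_aQ(\cdot,a)$. Our main case is the following.

\begin{assumption}[Linear Critics]\label{ass:linear}
Each critic has the form $V_f(s)=\phi(s)^\top\omega_f$ for known features $\phi(s)\in\R^n$, where $\|\phi(s)\|\le1$, $\|\omega_f\|\le B$ and $B\ge1$.
\end{assumption}

Any bounded features can be transformed so that $B=\sqrt n$ (Appendix~\ref{app:john}). The full linear class is infinite, but it can be discretised, and the agent need not know which critic belongs with which actor:

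\begin{proposition}\label{prop:net}
Suppose that a finite class $\Pi$ of deterministic policies contains an optimal policy, and that $V^\star=\phi^\top\omega^\star$ with $\|\phi\|\le1$, $\|\omega^\star\|\le B$ and $B\ge1$. Then one can construct from $\Pi$, $\phi$, $B$ and $T$ a class $\F$ that satisfies Assumptions~\ref{ass:real} and~\ref{ass:linear} with $\zeta=1/T$ and $L=\log|\Pi|+n\log(5BT)$.
\end{proposition}

\section{Reproducing Temporal Difference Learning}
\label{sec:rtd}

\subsection{The Update}
Our algorithm rests on two facts. First, the TD errors of any hypothesis $g$ telescope along any trajectory:
\begin{equation}\label{eq:telescope}
V_g(s_1)+\sum_{h=1}^H\delta(g,\varsigma_h)=R.
\end{equation}
Second, if $\zeta=0$, the TD error of $f^\star$ has mean zero whenever the action taken is the one that $f^\star$ recommends. This remains true after multiplication by any weight that is fixed before the outcome is seen.

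Reproducing TD (RTD), shown in Algorithm~\ref{alg:rtd}, gives each hypothesis a score equal to its initial value plus a weighted sum of its TD errors. By the second fact, the expected score of $f^\star$ is the optimal value, whatever the weights. We are therefore free to choose the weights so that the ensemble's average score reproduces the left side of \eqref{eq:telescope}. The gap between these two scores is then the regret, and exponential weighting makes it small.

\begin{algorithm}[t]
\caption{Reproducing TD}\label{alg:rtd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\F$, stepsize $\alpha$, tolerance $\zeta$ and a weighting rule. Let $p_1$ be uniform on $\F$.
\FOR{episodes $t=1,\dots,T$}
\STATE Observe $s_1$, then draw a target $g\sim p_t$.
\FOR{$h=1,\dots,H$}
\STATE From $(p_t,g,s_h)$, the rule selects an action $a_h$ and a function $k_h:\F\to\R$ that vanishes outside $\F_{s_h,a_h}$.
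\STATE Set $w_h(f)=k_h(f)$ if $|k_h(f)|\le 1/(6\alpha H)$, and $w_h(f)=0$ otherwise.
\STATE Take action $a_h$ and observe $\varsigma_h$.
\ENDFOR
\STATE Set $G_t(f)=V_f(s_1)+\sum_{h=1}^H\big(w_h(f)\,\delta(f,\varsigma_h)+\zeta|w_h(f)|\big)$.
\STATE Set $p_{t+1}(f)\propto p_t(f)\exp(\alpha G_t(f))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All three parts of the deadly triad are present. Each critic is approximate, bootstraps from its own next value, and is scored on data generated by another policy. Like a target network, $g$ is frozen while data are gathered. Here, however, it determines the actions and weights, and it does not supply the bootstrap values of the other critics.

\subsection{Regret Analysis}
Two quantities measure the quality of a weighting rule.

\begin{definition}[Bias and Variance]\label{def:bv}
At step $h$ of episode $t$, let
\[
b_h=\left|\E_{p_t}\big[k_h\,\bar\delta_{s_h,a_h}\big]-\bar\delta_{s_h,a_h}(g)\right|,\qquad v_h=\E_{p_t}\big[k_h^2\big].
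\]
\end{definition}

\begin{theorem}\label{thm:master}
Let Assumption~\ref{ass:real} hold. Suppose that $\E[b_h]\le b$ and $\E[v_h]\le v$ at every step of every episode, where $v\ge1$. Then RTD with $\alpha=\sqrt{L/(32H^2vT)}$ satisfies
\[
\Reg(T)\le 12H\sqrt{vTL}+HT\left(b+2\zeta\sqrt v\right).
\]
In particular, if $\zeta\le1/\sqrt T$ then $\Reg(T)\le14H\sqrt{vTL}+HTb$.
\end{theorem}

Zero bias is easy to achieve by following $\pi_g$ and placing all the weight on $g$. This is Monte Carlo policy search, and it has $v=|\F|$. The next two sections obtain far smaller variance by spreading the weight across the ensemble. The difficulty is that the state depends on $g$, so the agent may be led to states in which $g$ resembles none of the hypotheses that share its action.

\section{Analysis under Coverability}
\label{sec:cover}
Let $\rho_h^\pi(s,a)$ be the probability that policy $\pi$ visits $(s,a)$ at step $h$. We use the condition of \citet{xie23}.

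\begin{assumption}[Coverability]\label{ass:cover}
Initial states are i.i.d., and there exist distributions $\mu_1,\dots,\mu_H$ such that $\rho_h^{\pi_f}(s,a)\le C\mu_h(s,a)$ for all $f\in\F$ and all $h,s,a$.
\end{assumption}

The agent neither knows $\mu_h$ nor receives samples from it. We state the condition on the critics in a general form and verify it for particular classes below.

\begin{assumption}[Low-Rank TD Errors]\label{ass:rank}
For each distribution $p$ on $\F$ and each pair $(s,a)$, the agent knows a subspace $U(p,s,a)\subseteq\R^\F$ of dimension at most $d\ge1$ that lies within $L_2(p)$ distance $\eta$ of $\bar\delta_{s,a}$.
\end{assumption}

Let $e_1,e_2,\dots$ be an $L_2(p_t)$-orthonormal basis of $\{\one_{s,a}u:u\in U(p_t,s,a)\}$, and let $K_{s,a}(g,f)=\sum_ie_i(g)e_i(f)$ be its reproducing kernel. Our first rule follows the target's actor:
\begin{equation}\label{eq:rule1}
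a_h=\pi_g(s_h),\qquad k_h(f)=K_{s_h,a_h}(g,f).
\end{equation}

\begin{theorem}\label{thm:cover}
Under Assumptions~\ref{ass:real}, \ref{ass:cover} and~\ref{ass:rank}, rule \eqref{eq:rule1} meets the conditions of Theorem~\ref{thm:master} with $v=Cd$ and $b=\eta\sqrt C$. Hence
\[
\Reg(T)\le12H\sqrt{CdTL}+HT\sqrt C\left(\eta+2\zeta\sqrt d\right).
\]
\end{theorem}

At any fixed $(s,a)$, the variance averaged over targets is at most $d$. Coverability limits the extent to which a target can steer towards the pairs where its own variance is large. The factor $C$ is paid once and does not compound across steps, since no critic is ever fitted to the output of another.

\subsection{Classes of Critics}
In the following corollaries, Assumptions~\ref{ass:real} and~\ref{ass:cover} hold with $\zeta\le1/\sqrt T$.

\paragraph{Linear Function Approximation}
With linear critics, $\bar\delta_{s,a}(f)$ is an affine function of $\omega_f$ in every MDP.

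\begin{corollary}\label{cor:linear}
Under Assumption~\ref{ass:linear}, $\Reg(T)\le14H\sqrt{C(n+1)TL}$.
\end{corollary}

With Proposition~\ref{prop:net}, an $\epsilon$-optimal policy is found in $\tilde O(H^2Cn(n+\log|\Pi|)/\epsilon^2)$ episodes. Under Bellman completeness, \citet{xie23} obtain regret $\tilde O(H\sqrt{CTL})$, so dropping completeness costs a factor of order $\sqrt n$ here. The dependence on $C$, $T$ and $\log|\Pi|$ is optimal up to logarithmic factors, already for contextual bandits \citep{agarwal}.

\paragraph{Nonlinear Function Approximation}
Because the subspace may depend on $p$, it only has to capture the leading principal components of the current ensemble. This removes the dimension from the bound.

\begin{corollary}\label{cor:kernel}
If Assumption~\ref{ass:linear} holds with $\R^n$ replaced by any Hilbert space, then $\Reg(T)\le22H\sqrt{CB}\,T^{3/4}L^{1/4}$.
\end{corollary}

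The sample complexity is $O(H^4C^2B^2L/\epsilon^4)$. This covers finite classes of kernel critics. It also covers finite classes of one-hidden-layer networks of any width, with trainable hidden weights, provided that the weights have bounded norm and the activation is an entire function (Appendix~\ref{app:net}).

The low rank can instead come from the dynamics, in which case the critics are unrestricted.

\begin{corollary}\label{cor:support}
Suppose that for each $(s,a)$ the agent knows a set of at most $m$ states that contains all possible successors. Then for every class $\F$, $\Reg(T)\le14H\sqrt{C(m+2)TL}$.
\end{corollary}

The transition probabilities in Corollary~\ref{cor:support} are unknown and may vary arbitrarily between states.

\section{Analysis without Coverage}
\label{sec:few}
We now drop Assumption~\ref{ass:cover}. There are $A$ actions, the critics are linear, and the dynamics and initial states are arbitrary.

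\subsection{Choosing the Action}
Without coverage, following $\pi_g$ may lead to states where no other hypothesis can reproduce the target's error. However, \eqref{eq:telescope} holds for every sequence of actions. The agent may therefore keep the target's critic and take whichever action allows its error to be reproduced best.

Let $x_f=(\omega_f/B,\,1)/\sqrt2\in\R^{n+1}$, so that $0<\|x_f\|\le1$. For $\lambda>0$ define
\[
\Sigma_{s,a}=\lambda I+\sum_{f\in\F_{s,a}}p_t(f)\,x_fx_f^\top,\qquad \ell_{s,a}(g)=x_g^\top\Sigma_{s,a}^{-1}x_g.
\]
The quantity $\ell_{s,a}(g)$ is the leverage of the target among the hypotheses that recommend $a$. Our second rule is
\begin{equation}\label{eq:rule2}
a_h\in\argmin_a\ \ell_{s_h,a}(g),\qquad k_h(f)=\one_{s_h,a_h}(f)\,x_g^\top\Sigma_{s_h,a_h}^{-1}x_f.
\end{equation}
The next lemma shows that a typical target has an action of small leverage in all states simultaneously.

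\begin{lemma}\label{lem:colour}
For every distribution $p_t$ with full support, there is a function $\kappa:\F\to[0,\infty)$ with $\E_{p_t}[\kappa]\le\binom{n+A}{A}$ such that, for every $g\in\F$ and every state $s$,
\[
\prod_{a=1}^A\lambda\,\ell_{s,a}(g)\le A\lambda\,\kappa(g).
\]
\end{lemma}

If all $A$ leverages were large, a product of $A$ linear forms would equal one at $x_g$ and be small across the ensemble. Few targets can be isolated in this way, because such products lie in a space of dimension $\binom{n+A}{A}$.

\subsection{Regret Bound}
\begin{theorem}\label{thm:few}
Let Assumptions~\ref{ass:real} and~\ref{ass:linear} hold with $\zeta\le1/\sqrt T$, in any MDP with $A$ actions. Run RTD with rule \eqref{eq:rule2}, $\lambda=L/(B^2T)$, and the stepsize of Theorem~\ref{thm:master} for $v=3n\lambda^{1/A-1}$. Then
\[
\Reg(T)\le30\,HB\sqrt n\;T\left(\frac{L}{B^2T}\right)^{\frac1{2A}}.
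\]
\end{theorem}

With $B=\sqrt n$ and the class from Proposition~\ref{prop:net}, the average regret is at most $\epsilon$ as soon as
\[
T\ge\left(\frac{30Hn}{\epsilon}\right)^{2A}\left(\frac{\log|\Pi|}{n}+\log\left(5\sqrt n\,T\right)\right).
\]
The planner of \citet{weisz21} has query complexity of the same form, $(nH/\epsilon)^{O(A)}$. It uses a simulator and no actor class. Without a simulator, some restriction on the actor is unavoidable: when $H=1$ and $V^\star\equiv1$, the agent must still learn an arbitrary labelling of the states by their best actions.

When transitions are deterministic, Theorem~\ref{thm:few} also covers linear action values, and no separate actor class is needed.

\begin{corollary}\label{cor:q}
Suppose that $Q^\star(s,a)=\phi(s,a)^\top\omega^\star$ with $\phi(s,a)\in\R^n$, $\|\phi\|\le1$, $\|\omega^\star\|\le B$ and $B\ge1$. Let the transitions be deterministic, with random rewards and arbitrary initial states. Then the bound of Theorem~\ref{thm:few} is attainable with $H+1$ in place of $H$ and $L=n\log(5BT)$.
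\end{corollary}

\subsection{The Exponent Cannot Be Avoided}
\begin{theorem}\label{thm:lower}
Let $A,m\ge2$ be integers and let $J=\lceil32A^4\log^2m\rceil$. There is a family of $m^A$ MDPs with a common finite state space, $A$ actions and horizon $H=J(1+A\lceil\log_2m\rceil)+1$, whose optimal state-value functions are linear in $n=(Am)^4$ common features. For every agent and every $T\le m^A/(4J+4)$, some MDP in the family has $\Reg(T)\ge T/4$.
\end{theorem}

The optimal policies of this family form a class with $\log|\Pi|\le A\log m$. For fixed $A$, both $H$ and $\log|\Pi|$ are therefore polylogarithmic in $n$. In this regime, the worst-case number of episodes needed to bring the average regret below $1/4$ lies between $n^{A/4-o(1)}$ and $n^{2A+o(1)}$. The theorem also shows that coverability cannot be removed from Corollary~\ref{cor:linear}.

\subsection{Consequences for the Deadly Triad}
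\citet[Theorem 1]{foster} construct discounted MDPs with $S$ states and two actions, a class of two functions containing $Q^\star$, and a data distribution that covers all policies with constant $16$. On these instances, every offline algorithm needs $\Omega(S^{1/3})$ samples. Two critics span a space of dimension at most two, so the obstacle is present even with linear critics and few actions. No choice of target update schedule or regulariser can overcome it on fixed data.

Theorems~\ref{thm:cover} and~\ref{thm:few} show that, with linear critics, this obstacle disappears once the agent chooses its data, even though most hypotheses are only ever evaluated off-policy. A computational obstacle remains. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm handles all MDPs with linear optimal values and a constant number of actions \citep{kane}.

\section{Related Work}

\paragraph{Target Networks}
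\citet{zhang21} and \citet{chen23} stabilise linear methods by combining target networks with regularisation, projection or truncation. \citet{fellows} treat periodic targets with nonlinear approximators, and \citet{lee26} studies periodic and soft targets for linear $Q$-learning. These papers analyse practical updates. We ask which assumptions are needed by any method that learns a near-optimal policy.

\paragraph{Realisability with Fixed Data}
\citet{xie21} learn $Q^\star$ under realisability when the data cover the next-state distribution of every state--action pair. This pushforward condition is much stronger than coverability. \citet{laan} avoid completeness in fitted evaluation by weighting with occupancy ratios. \citet{foster} and \citet{jia} prove that ordinary coverage is insufficient, for transition data and for policy evaluation from trajectories respectively.

\paragraph{Online Learning under Coverability}
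Earlier guarantees combine coverability with completeness \citep{xie23}, with a class of density ratios \citep{amortila}, or with resets \citep{mhammedi}. They allow general value classes, so Theorem~\ref{thm:cover} does not subsume them. \citet{li26} shows that a realisable actor alone is insufficient, even with restarts from a distribution that covers all policies. Corollary~\ref{cor:linear} shows that adding a linear critic for one optimal policy is enough.

\paragraph{Linear Optimal Values}
Actor--critic hypotheses and the identity \eqref{eq:telescope} are central to the theory of Bellman rank \citep{jiang17}. \citet{du21} extend that theory to the case where both $Q^\star$ and $V^\star$ are linear, and \citet{weisz23} treat the case where the action values of every policy are linear. The closest work to Theorem~\ref{thm:few} is TensorPlan \citep{weisz21}, from which we take the idea of multiplying linear forms across actions. TensorPlan multiplies Bellman errors measured with a simulator, whereas Lemma~\ref{lem:colour} uses the product to bound leverages that involve no unknown quantity. \citet{weisz22} extend TensorPlan to linear $Q^\star$ with deterministic transitions, and Corollary~\ref{cor:q} uses their device of delaying the MDP by one step. They also prove an exponential lower bound for polynomially many actions. Theorem~\ref{thm:lower} adapts their construction to larger alphabets, using the round-dependent Taylor polynomials of \citet{liu23}.

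\paragraph{Exponential Weights}
RTD descends from EXP4 \citep{auer}. Its weights have the form of the least-squares estimator for linear bandits \citep{dani}, and kernels have been used to share feedback in bandit convex optimisation \citep{bubeck}. Adding the initial value to the score resembles feel-good Thompson sampling \citep{zhang22}. Our contribution is to build a separate kernel on the hypotheses at each state--action pair, apply it to their TD errors, and control its variance along trajectories that depend on the target.

\section{An Example with Large Bellman Rank}
\label{sec:example}
A low-dimensional critic does not imply low Bellman rank, because the actors are unrestricted. We illustrate this with an analytical example.

Let $H$ be even and divide the episode into $H/2$ rounds. Each round begins in a uniformly random state $z\in\{0,1\}^N$. A first action $a\in\{0,1\}$ leads to the state $(z,a)$, and a second action earns reward $2/H$ if it equals $a$. Let $\phi(s)$ be the fraction of rounds not yet completed, so that $V^\star=\phi$. The class $\F$ contains an optimal pair together with $N$ further hypotheses. Hypothesis $f\in[N]$ has critic $\phi/2$, and it plays $z_f$ followed by $1-z_f$.

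Suppose that we reach the second step of a round using $\pi_g$ and then act with $\pi_f$, where $f,g\in[N]$. The expected reward is $0$ if $f=g$ and $1/H$ otherwise, while the critic falls by $1/H$. The matrix of average Bellman errors is thus $-I/H$, and the Bellman rank of \citet{jiang17} is at least $N$. The pushforward coefficient is at least $2^{N+1}$, because each state $(z,a)$ is the certain outcome of some transition. In contrast, $n=1$ and the uniform policy gives $C\le4$, so Corollary~\ref{cor:linear} yields regret $O(H\sqrt{T\log(N+2)})$.

\section{Conclusions}
We have shown that a realisable actor and a realisable linear critic suffice for sample-efficient online reinforcement learning if the MDP is coverable or has few actions. With neither property they do not suffice. The proofs use only that the Bellman errors at each state, viewed as a function of the hypothesis, lie near a known low-dimensional space. Our results give no polynomial guarantee for arbitrary critic classes, or for linear $Q^\star$ with general stochastic transitions, where $V^\star$ need not have low rank. We also do not know whether the exponent of $T$ in Theorem~\ref{thm:few} can be improved while keeping the dependence on $n$ polynomial for fixed $A$.

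\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2012)]{agarwal} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford and R.~Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.
\bibitem[Amortila et~al.(2024)]{amortila} P.~Amortila, D.~Foster, N.~Jiang, A.~Sekhari and T.~Xie. Harnessing density ratios for online reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Baird(1995)]{baird} L.~Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Bubeck et~al.(2017)]{bubeck} S.~Bubeck, Y.~T. Lee and R.~Eldan. Kernel-based methods for bandit convex optimization. \emph{STOC}, 2017.
\bibitem[Chen et~al.(2023)]{chen23} Z.~Chen, J.-P. Clarke and S.~T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. \emph{SIAM Journal on Mathematics of Data Science}, 2023.
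\bibitem[Dani et~al.(2007)]{dani} V.~Dani, T.~Hayes and S.~Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.
\bibitem[Du et~al.(2021)]{du21} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun and R.~Wang. Bilinear classes: a structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem[Fellows et~al.(2023)]{fellows} M.~Fellows, M.~Smith and S.~Whiteson. Why target networks stabilise temporal difference methods. \emph{ICML}, 2023.
\bibitem[Foster et~al.(2022)]{foster} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Jia et~al.(2024)]{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Jiang et~al.(2017)]{jiang17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
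\bibitem[John(1948)]{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.
\bibitem[Kane et~al.(2022)]{kane} D.~Kane, S.~Liu, S.~Lovett and G.~Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.
\bibitem[van der Laan and Kallus(2025)]{laan} L.~van der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.
\bibitem[Lee(2026)]{lee26} D.~Lee. Target updates may stabilize linear Q-learning: periodic and soft dynamics. arXiv:2606.02645, 2026.
\bibitem[Li(2026)]{li26} G.~Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem[Liu et~al.(2023)]{liu23} S.~Liu, G.~Mahajan, D.~Kane, S.~Lovett, G.~Weisz and C.~Szepesv\'ari. Exponential hardness of reinforcement learning with linear function approximation. \emph{COLT}, 2023.
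\bibitem[Mhammedi et~al.(2024)]{mhammedi} Z.~Mhammedi, D.~Foster and A.~Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Mnih et~al.(2015)]{mnih} V.~Mnih et~al. Human-level control through deep reinforcement learning. \emph{Nature}, 2015.
\bibitem[Sutton and Barto(2018)]{sutton} R.~Sutton and A.~Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.
\bibitem[Weisz et~al.(2021)]{weisz21} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang and C.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}, 2021.
\bibitem[Weisz et~al.(2022)]{weisz22} G.~Weisz, C.~Szepesv\'ari and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem[Weisz et~al.(2023)]{weisz23} G.~Weisz, A.~Gy\"orgy and C.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \emph{NeurIPS}, 2023.
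\bibitem[Xie and Jiang(2021)]{xie21} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Xie et~al.(2023)]{xie23} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zhang et~al.(2021)]{zhang21} S.~Zhang, H.~Yao and S.~Whiteson. Breaking the deadly triad with a target network. \emph{ICML}, 2021.
\bibitem[Zhang(2022)]{zhang22} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem[Zhang et~al.(2016)]{zhang16} Y.~Zhang, J.~Lee and M.~Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. \emph{ICML}, 2016.
\end{thebibliography}

\appendix

\section{Derivations}
\label{app:derivations}

\subsection{Normalising the Features}
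\label{app:john}
Consider an $n$-dimensional space of bounded functions of the state, equipped with the supremum norm. By the theorem of \citet{john} for symmetric convex bodies, this space has a Euclidean norm with $\|V\|_\infty\le\|V\|\le\sqrt n\,\|V\|_\infty$. Take an orthonormal basis as the features. Then $|\phi(s)^\top\omega|\le\|\omega\|$ for every $\omega$, so $\|\phi(s)\|\le1$. Every $V=\phi^\top\omega$ with values in $[0,1]$ has $\|\omega\|\le\sqrt n$.

\subsection{One-Hidden-Layer Critics}
\label{app:net}
We use a standard power-series embedding, as in \citet{zhang16}. Let $V(s)=\sum_jc_j\sigma(u_j^\top\varphi(s))$ with $\|\varphi(s)\|\le1$, $\|u_j\|\le\varrho$ and $\sum_j|c_j|\le c$. Suppose that $\sigma(z)=\sum_{i\ge0}\beta_iz^i$ and that $S=\sum_i|\beta_i|\varrho^i$ is positive and finite. Define
\[
\phi(s)=S^{-1/2}\bigoplus_{i\ge0}\big(|\beta_i|\varrho^i\big)^{1/2}\varphi(s)^{\otimes i},\qquad
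\omega=S^{1/2}\sum_jc_j\bigoplus_{i\ge0}\operatorname{sgn}(\beta_i)\big(|\beta_i|\varrho^{-i}\big)^{1/2}u_j^{\otimes i}.
\]
Then $V(s)=\langle\phi(s),\omega\rangle$, $\|\phi(s)\|\le1$ and $\|\omega\|\le cS$. The map $\phi$ does not depend on the network's weights, so Corollary~\ref{cor:kernel} applies with $B=\max\{1,cS\}$.

\section{Proofs}
\label{app:proofs}
Throughout, features are zero at the terminal state. Each $p_t$ has full support because the scores are finite.

\subsection{Analysis of RTD}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $\Omega$ be the set of $\omega$ with $\|\omega\|\le B$ and $\phi(s)^\top\omega\in[0,1]$ for all $s$. It contains $\omega^\star$. Let $\Omega'$ be a maximal $1/(2T)$-separated subset of $\Omega$. Comparing volumes gives $|\Omega'|\le(1+4BT)^n\le(5BT)^n$. Put $\F=\{(\pi,\phi^\top\omega):\pi\in\Pi,\ \omega\in\Omega'\}$.

By maximality, some $\omega\in\Omega'$ has $\|\phi^\top\omega-V^\star\|_\infty\le1/(2T)$. Let $f^\star$ pair it with an optimal policy. The expected TD error of $V^\star$ under that policy is zero, so that of $f^\star$ is at most $1/T$ in absolute value.
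\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
If $\alpha>1/2$, then $L>8T$ and the claimed bound exceeds $T$, which always bounds the regret. We therefore assume $\alpha\le1/2$. Write $M=1/(6\alpha H)$ and $\bar\delta_h=\bar\delta_{s_h,a_h}$.

\emph{Exponential weights.} Since $|\delta|\le2$ and $\zeta\le1$,
\begin{equation}\label{eq:score}
|G_t(f)|\le1+3\sum_h|w_h(f)|\le1+3HM,
\end{equation}
so $\alpha|G_t(f)|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\log\E_{p_t}[e^{\alpha G_t}]\le\alpha\E_{p_t}[G_t]+\alpha^2\E_{p_t}[G_t^2]$. Summed over $t$, the left side equals $\log\E_{p_1}[e^{\alpha\sum_tG_t}]$, which is at least $\alpha\sum_tG_t(f^\star)-L$. Hence
\begin{equation}\label{eq:hedge}
\sum_t\big(G_t(f^\star)-\E_{p_t}[G_t]\big)\le\frac L\alpha+\alpha\sum_t\E_{p_t}[G_t^2].
\end{equation}

\emph{The score of $f^\star$.} The quantities $p_t$, $g$, $k_h$ and $w_h$ are determined before $(r_h,s_{h+1})$ is drawn. Within the expectations below, we may therefore exchange $\delta(f,\varsigma_h)$ and $\bar\delta_h(f)$. If $w_h(f^\star)\ne0$ then $a_h=\pi_{f^\star}(s_h)$, and so $w_h(f^\star)\bar\delta_h(f^\star)+\zeta|w_h(f^\star)|\ge0$ by Assumption~\ref{ass:real}. Thus
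\begin{equation}\label{eq:true}
\E[G_t(f^\star)]\ge\E[V_{f^\star}(s_1^t)]\ge\E[V^\star(s_1^t)]-\zeta.
\end{equation}

\emph{The average score.} We have $|k_h-w_h|\le k_h^2/M$ pointwise. By Definition~\ref{def:bv},
\[
\E_{p_t}[w_h\bar\delta_h]\le\E_{p_t}[k_h\bar\delta_h]+\frac{2v_h}M\le\bar\delta_h(g)+b_h+12\alpha Hv_h.
\]
Also $\E_{p_t}|w_h|\le\sqrt{v_h}$. Since $g\sim p_t$ is drawn after $s_1^t$, the quantities $\E_{f\sim p_t}[V_f(s_1^t)]$ and $V_g(s_1^t)$ have the same expectation. Using Jensen's inequality and then \eqref{eq:telescope},
\begin{align}
\E\big[\E_{p_t}[G_t]\big]&\le\E\Big[V_g(s_1^t)+\sum_h\delta(g,\varsigma_h)\Big]+Hb+12\alpha H^2v+H\zeta\sqrt v\nonumber\\
&=\E[R_t]+Hb+12\alpha H^2v+H\zeta\sqrt v.\label{eq:mean}
\end{align}

\emph{The second moment.} By \eqref{eq:score} and the Cauchy--Schwarz inequality, $G_t^2\le2+18H\sum_hk_h^2$. Hence $\E[\E_{p_t}[G_t^2]]\le2+18H^2v\le20H^2v$.

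Taking expectations in \eqref{eq:hedge} and substituting \eqref{eq:true}, \eqref{eq:mean} and this last bound gives
\[
\Reg(T)\le\frac L\alpha+32\alpha H^2vT+HT\left(b+2\zeta\sqrt v\right).
\]
For the stated $\alpha$, the first two terms sum to $2\sqrt{32}\,H\sqrt{vTL}\le12H\sqrt{vTL}$. If $\zeta\le1/\sqrt T$, then $2HT\zeta\sqrt v\le2H\sqrt{vTL}$ because $L\ge1$.
\end{proof}

\subsection{Analysis under Coverability}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Condition on the first $t-1$ episodes and write $p=p_t$. Let $\mathsf P_{s,a}$ be the orthogonal projection in $L_2(p)$ onto $\{\one_{s,a}u:u\in U(p,s,a)\}$. From the definition of the kernel, $K_{s,a}(g,\cdot)$ vanishes outside $\F_{s,a}$, and for every $u:\F\to\R$,
\begin{equation}\label{eq:kernel}
\E_p[K_{s,a}(g,\cdot)\,u]=(\mathsf P_{s,a}u)(g),\qquad
\E_p[K_{s,a}(g,\cdot)^2]=K_{s,a}(g,g),\qquad
\sum_gp(g)K_{s,a}(g,g)\le d.
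\end{equation}

Define the residual $\xi_{s,a}=(I-\mathsf P_{s,a})(\one_{s,a}\bar\delta_{s,a})$. By Assumption~\ref{ass:rank}, some $u\in U(p,s,a)$ is within $\eta$ of $\bar\delta_{s,a}$. The projection is the closest point of the subspace, so
\begin{equation}\label{eq:residual}
\|\xi_{s,a}\|_{L_2(p)}\le\|\one_{s,a}(\bar\delta_{s,a}-u)\|_{L_2(p)}\le\eta.
\end{equation}
Under rule \eqref{eq:rule1} we have $g\in\F_{s_h,a_h}$. Therefore \eqref{eq:kernel} gives $b_h=|\xi_{s_h,a_h}(g)|$ and $v_h=K_{s_h,a_h}(g,g)$.

Given $g$, the pair $(s_h,a_h)$ has distribution $\rho_h^{\pi_g}$. For any nonnegative function $\Psi$, Assumption~\ref{ass:cover} yields
\[
\E[\Psi(g,s_h,a_h)]=\sum_gp(g)\sum_{s,a}\rho_h^{\pi_g}(s,a)\Psi(g,s,a)\le C\sum_{s,a}\mu_h(s,a)\sum_gp(g)\Psi(g,s,a).
\]
Taking $\Psi=K_{s,a}(g,g)$ and using \eqref{eq:kernel} gives $\E[v_h]\le Cd$. Taking $\Psi=\xi_{s,a}(g)^2$ and using \eqref{eq:residual} gives $\E[b_h^2]\le C\eta^2$, so $\E[b_h]\le\eta\sqrt C$. As $Cd\ge1$, Theorem~\ref{thm:master} applies.
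\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:linear} to~\ref{cor:support}]
Let $\bar r$ be the expected reward at $(s,a)$. For linear critics,
\begin{equation}\label{eq:affine}
\bar\delta_{s,a}(f)=\bar r+\langle\psi,\omega_f\rangle,\qquad\text{where }\psi=\E[\phi(s')\mid s,a]-\phi(s)\text{ and }\|\psi\|\le2.
\end{equation}
For Corollary~\ref{cor:linear}, let $U$ be spanned by the constant function and the $n$ coordinates of $f\mapsto\omega_f$. Assumption~\ref{ass:rank} then holds with $d=n+1$ and $\eta=0$.

For Corollary~\ref{cor:kernel}, we may assume $L\le T$, as the bound is otherwise trivial. The operator $\Lambda=\sum_fp(f)\,\omega_f\otimes\omega_f$ has finite rank and trace at most $B^2$, so its $d$th largest eigenvalue is at most $B^2/d$. Let $U$ be spanned by the constant function and the functions $f\mapsto\langle y,\omega_f\rangle$, where $y$ ranges over the leading $d-1$ eigenvectors (or over all of them, if there are fewer). Let $\psi^\perp$ be the component of $\psi$ orthogonal to these eigenvectors. By \eqref{eq:affine}, the squared distance from $\bar\delta_{s,a}$ to $U$ is at most $\langle\psi^\perp,\Lambda\psi^\perp\rangle\le4B^2/d$. Hence
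\[
\Reg(T)\le14H\sqrt{CdTL}+2HTB\sqrt{C/d}.
\]
Choose $d=\lceil B\sqrt{T/L}\rceil\le2B\sqrt{T/L}$. The two terms are then at most $14\sqrt2$ and $2$ times $H\sqrt{CB}\,T^{3/4}L^{1/4}$, and $14\sqrt2+2\le22$.

For Corollary~\ref{cor:support}, $\bar\delta_{s,a}$ is a linear combination of the constant function, $f\mapsto V_f(s)$, and the at most $m$ functions $f\mapsto V_f(s')$ for the listed successors $s'$. Assumption~\ref{ass:rank} holds with $d=m+2$ and $\eta=0$.
\end{proof}

\subsection{Analysis without Coverage}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
Write $p=p_t$. Let $W$ be the space of functions $f\mapsto q(x_f)$, where $q$ is a homogeneous polynomial of degree $A$ in $n+1$ variables. Let $e_1,e_2,\dots$ be an $L_2(p)$-orthonormal basis of $W$ and put $\kappa(g)=\sum_ie_i(g)^2$. Then $\E_p[\kappa]=\dim W\le\binom{n+A}A$. By the Cauchy--Schwarz inequality, every such $q$ satisfies
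\begin{equation}\label{eq:christoffel}
q(x_g)^2\le\kappa(g)\sum_fp(f)\,q(x_f)^2.
\end{equation}

Fix $g$ and $s$. Write $\ell_a=\ell_{s,a}(g)>0$ and $u_a=\Sigma_{s,a}^{-1}x_g/\ell_a$. Then $u_a^\top x_g=1$ and $u_a^\top\Sigma_{s,a}u_a=1/\ell_a$. Expanding $\Sigma_{s,a}$ in the second identity gives
\[
\sum_{f\in\F_{s,a}}p(f)\,(u_a^\top x_f)^2\le\frac1{\ell_a},\qquad\|u_a\|^2\le\frac1{\lambda\ell_a}.
\]
Take $q(x)=\prod_au_a^\top x$, for which $q(x_g)=1$. The sets $\F_{s,a}$ partition $\F$, and $\|x_f\|\le1$. Therefore
\[
\sum_fp(f)\,q(x_f)^2\le\sum_a\Big(\prod_{a'\ne a}\|u_{a'}\|^2\Big)\sum_{f\in\F_{s,a}}p(f)\,(u_a^\top x_f)^2\le\frac{A\lambda}{\prod_a\lambda\ell_a}.
\]
Substituting into \eqref{eq:christoffel} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
If $\lambda>1$ the bound exceeds $T$, so assume $\lambda\le1$. At step $h$, write $\Sigma=\Sigma_{s_h,a_h}$ and $\ell=\ell_{s_h,a_h}(g)$. By \eqref{eq:affine}, $\bar\delta_{s_h,a_h}(f)=x_f^\top y$, where $y=\sqrt2\,(B\psi,\bar r)$ and $\|y\|^2\le2(4B^2+1)\le10B^2$. Rule \eqref{eq:rule2} gives
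\[
v_h=x_g^\top\Sigma^{-1}(\Sigma-\lambda I)\Sigma^{-1}x_g\le\ell,\qquad
\E_{p_t}[k_h\bar\delta_{s_h,a_h}]=x_g^\top\Sigma^{-1}(\Sigma-\lambda I)y=x_g^\top y-\lambda x_g^\top\Sigma^{-1}y.
\]
Since $\Sigma\succeq\lambda I$, we have $\lambda\|\Sigma^{-1}x_g\|^2\le\ell$. Hence $b_h\le\lambda\|\Sigma^{-1}x_g\|\,\|y\|\le B\sqrt{10\lambda\ell}$.

The action $a_h$ minimises the leverage, so Lemma~\ref{lem:colour} gives $\lambda\ell\le(A\lambda\kappa(g))^{1/A}$ whichever state has been reached. We average over $g\sim p_t$, using Jensen's inequality, $\binom{n+A}A\le(n+1)^A\le(2n)^A$ and $A^{1/A}\le3/2$. This yields
\[
\E[\lambda\ell]\le3n\lambda^{1/A}.
\]
Theorem~\ref{thm:master} therefore applies with $v=3n\lambda^{1/A-1}\ge1$ and $b=B\sqrt{30n}\,\lambda^{1/(2A)}$. Since $TL/\lambda=B^2T^2$,
\[
\Reg(T)\le\big(14\sqrt3+\sqrt{30}\big)HB\sqrt n\;T\lambda^{1/(2A)}\le30\,HB\sqrt n\;T\lambda^{1/(2A)}.\qedhere
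\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Write $Q_\omega=\phi^\top\omega$. As in Proposition~\ref{prop:net}, take a set of at most $(5BT)^n$ parameters of norm at most $B$, with $Q_\omega$ valued in $[0,1]$, one of which has $\|Q_\omega-Q^\star\|_\infty\le1/(2T)$.

Define a delayed MDP with horizon $H+1$. Its states are $z_1=s_1$ and $z_h=(s_{h-1},a_{h-1},s_h)$ for $2\le h\le H+1$. Its reward is $0$ at step $1$ and $r_{h-1}$ at step $h\ge2$, and its final action has no effect. Since $s_h$ is determined by $(s_{h-1},a_{h-1})$, it carries no further information about $r_{h-1}$. The agent can thus simulate this MDP by withholding each reward for one step. Returns and optimal initial values are unchanged.

Hypothesis $\omega$ acts greedily with respect to $Q_\omega(s_h,\cdot)$. Its critic is $V_\omega(z_1)=\max_aQ_\omega(s_1,a)$ and $V_\omega(z_h)=Q_\omega(s_{h-1},a_{h-1})$ for $h\ge2$. Under its own action, its TD error is zero at step $1$. At step $h\ge2$ its expected TD error is
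\[
\bar r(s_{h-1},a_{h-1})+\max_aQ_\omega(s_h,a)-Q_\omega(s_{h-1},a_{h-1}),
\]
which vanishes for $Q^\star$. Assumption~\ref{ass:real} therefore holds with $\zeta=1/T$.

At step $1$, follow the target's actor and set $k_1=0$, so that $b_1=v_1=0$. At every later step the critics of the current and next states are linear in $\omega$, so \eqref{eq:affine} holds. Using rule \eqref{eq:rule2} at these steps, the proof of Theorem~\ref{thm:few} applies without change.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The MDPs are indexed by a secret word $x\in[m]^A$. Let $\Delta$ denote Hamming distance.

\emph{Discount functions.} Put $\beta=1/(A\sqrt{8J})$ and $\beta_j=\beta(1+j/J)$ for $-1\le j\le J$. For $0\le j\le J$ and $u\in[0,A]$, define
\[
q_j(u)=1-\beta_ju+\tfrac12(\beta_ju)^2.
\]
Writing $z=\beta_ju$, we have $z^2\le(2\beta A)^2=1/(2J)$ and $q_j(u)\in[1/2,1]$. Moreover,
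\begin{equation}\label{eq:slope}
-\frac{d}{du}\log q_j(u)=\beta_j\left(1-\frac{z^2}{2q_j(u)}\right)\in[\beta_{j-1},\beta_j],
\end{equation}
because $\beta_jz^2\le\beta/J$.

\emph{The MDP.} An episode has rounds $j=0,\dots,J-1$ followed by one final step. Round $j$ begins in a state $(j,y,c)$ with $y\in[m]^A$ and $c\in(0,1]$. The initial state is $(0,(1,\dots,1),1)$.

If $y=x$ at the start of a round, the agent receives reward $c$ and enters absorbing states with zero reward and zero features. Otherwise it selects a new word $y'\ne y$, with no reward, as follows. Its first action chooses a position $i\in[A]$, which creates the candidate sets $I_i=[m]\setminus\{y_i\}$ and $I_{i'}=[m]$ for $i'\ne i$. Each position in turn is then given $\lceil\log_2m\rceil$ steps. At each step its candidate set is split into two parts as equal in size as possible, and a singleton is left unchanged. Action $1$ keeps the first part and every other action keeps the second. The state records $(j,y,c)$ and the box $I=I_1\times\dots\times I_A$. The last of these steps leaves a single word $y'$ and leads to $(j+1,\,y',\,c\,q_j(\Delta(y,y')))$.

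In the final state $(J,y,c)$, the reward is Bernoulli with mean $c\,q_J(\Delta(y,x))$. The horizon is as stated, only finitely many values of $c$ occur, and the return is at most $1$.

\emph{Optimal values.} We claim that
\begin{equation}\label{eq:values}
V^\star(j,y,c)=c\,q_j(\Delta(y,x)),\qquad V^\star(j,y,c,I)=c\max_{y'\in I}\Phi(y'),
\end{equation}
where $\Phi(y')=q_j(\Delta(y,y'))\,q_{j+1}(\Delta(y',x))$.

Suppose that $y'_i\ne x_i$ and that we replace $y'_i$ by $x_i$. By \eqref{eq:slope}, the logarithm of the second factor of $\Phi$ rises by at least $\beta_j$, while that of the first falls by at most $\beta_j$. Such a replacement never decreases $\Phi$, so $\Phi$ is maximised over all words at $y'=x$.

We now prove \eqref{eq:values} by backward induction on $j$. The first formula holds for $j=J$. If it holds for $j+1$, then the second holds for $j$, since the words still reachable are exactly those in $I$. At the start of round $j$ with $y\ne x$, the word $x$ is reachable, so the value is $c\,\Phi(x)=c\,q_j(\Delta(y,x))$. If $y=x$, the value is $c=c\,q_j(0)$.

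\emph{Linearity.} By the same replacement argument, a maximiser of $\Phi$ over $I$ may be taken to have $y'_i=x_i$ whenever $x_i\in I_i$. At the other positions the second factor is unaffected by the choice, so it is best to take $y'_i=y_i$ if $y_i\in I_i$. For this maximiser,
\[
\Delta(y,y')=\sum_i\Big(\one\{x_i\in I_i\setminus\{y_i\}\}+\one\{x_i\notin I_i\}\,\one\{y_i\notin I_i\}\Big),\qquad
\Delta(y',x)=\sum_i\one\{x_i\notin I_i\}.
\]
Let $e(x)\in\{0,1\}^{Am}$ be the one-hot encoding of $x$. Both sums are linear in $e(x)$, as are $\Delta(y,x)$ and the constant $1$. Each $q_j$ is quadratic, so by \eqref{eq:values} the optimal value of every state is a linear function of $e(x)^{\otimes4}$, with coefficients that depend only on the state. These coefficients are the $(Am)^4$ features.

\emph{Regret.} Every round changes at least one position. By \eqref{eq:slope}, it multiplies $c$ by at most $q_j(1)\le e^{-\beta/2}$. Any final state therefore has
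\[
c\le e^{-J\beta/2}=\exp\left(-\sqrt{J/32}\,/A\right)\le m^{-A}.
\]
Draw $x$ uniformly. Couple the agent's run with a run in the MDP that never absorbs and always pays zero, which does not depend on $x$. The two runs agree unless $x$ is one of the at most $TJ$ words with which a round of the second run begins, or one of the $T$ final rewards equals $1$. These events have total probability at most $T(J+1)m^{-A}\le1/4$. The expected total reward is thus at most $T/4$. Since $V^\star(s_1)\ge1/2$, the regret averaged over $x$ is at least $T/4$.
\end{proof}

\section{Extensions}

\paragraph{Other comparators}
Optimality of $f^\star$ is used only in the last inequality of \eqref{eq:true}. Our upper bounds therefore also hold for $\E\sum_t(V_f(s_1^t)-R_t)$, for every $f\in\F$ whose expected TD error under its own actor is at most $\zeta$ in absolute value in every state. RTD thus competes with every actor that is paired with its own value function, whether or not that actor is optimal.

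\paragraph{Discounted MDPs}
Consider a discount factor $\gamma<1$, rewards in $[0,1]$, and $(1-\gamma)V^\star=\phi^\top\omega^\star$. End each episode after $H=\lceil\log T/(1-\gamma)\rceil$ steps. At step $h$, multiply the reward by $(1-\gamma)\gamma^{h-1}$ and the features by $\gamma^{h-1}$. Setting the terminal value to zero changes the last TD error by at most $\gamma^H\le1/T$. The class of Proposition~\ref{prop:net} then satisfies Assumption~\ref{ass:real} with $\zeta=2/T$, and $V_{f^\star}(s_1)$ is within $1/(2T)$ of $(1-\gamma)V^\star(s_1)$. For $T\ge4$, Corollary~\ref{cor:linear} and Theorem~\ref{thm:few} therefore bound the normalised discounted regret, up to an additive $1/2$.

\end{document}
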